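# The Price of Nonnegative Orthogonal Constraints in Spectral Feature Selection: A Sharp Entropy Bound for the Clustering Term

Claude

*Autonomous unpublished manuscript*

## Abstract

The feature selection model of Li, Sun and Zhang learns pseudo labels by minimizing a Laplacian trace, together with regression terms, over nonnegative matrices with $c$ orthonormal columns. Its analysis concerns stationarity and does not say how small the trace can be. In this paper, we bound the cost of nonnegativity for the trace term. Let $\Lambda>0$ be the sum of the $c$ smallest Laplacian eigenvalues, and let $H\le\ln c$ be the entropy of these eigenvalues after division by $\Lambda$. We show that the constrained minimum is at most $(H/2+O(\sqrt{H+1}))\Lambda$, with no other dependence on $c$ or on the sample size. The proof uses a randomized rounding method that is exactly feasible, uses only the matrix being rounded, and preserves every squared row norm in expectation. Nearest-neighbor data sets show that no algorithm can improve the constant $1/2$. In particular, the worst-case ratio for $c$ classes is $\frac12\ln c+O(\sqrt{\ln c})$.

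## 1. Introduction

Many unsupervised feature selection methods replace the missing labels by pseudo labels obtained from spectral clustering. Laplacian eigenvectors have mixed signs, so the label matrix is often required to be nonnegative as well as orthonormal (Li et al., 2012). Li, Sun and Zhang (2026) combine this constraint with $l_{2,1}$-regularized regression and study the convergence of an augmented Lagrangian method to Karush-Kuhn-Tucker points. A natural strengthening would be a guarantee on the clustering objective relative to its spectral relaxation. This raises the question of which guarantees are possible at all.

Nonnegative orthonormal columns have disjoint supports. The clustering problem is therefore the Dirichlet partition problem of Osting, White and Oudet (2014), and it is related to higher-order Cheeger inequalities. Let $\lambda_c$ be the $c$-th smallest Laplacian eigenvalue. Lee, Oveis Gharan and Trevisan (2014, Theorem 1.5) construct $c$ disjointly supported vectors with Rayleigh quotients $O(c^6)\lambda_c$, which bounds the trace by $O(c^7)\lambda_c$. They and Louis et al. (2012) obtain logarithmic losses when a constant fraction of the classes may be dropped. Recently, Yunpeng Li (2026) obtained exactly $c$ disjoint sets of conductance $O(\sqrt{\lambda_c\ln c})$. Their indicators bound the trace by $O(c\sqrt{\lambda_c\ln c})$, which is not linear in the eigenvalues. These bounds involve only $c$ and $\lambda_c$, and their constants are not sharp.

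We determine how much each individual eigenvalue has to be charged. Our contributions are the following.

- We show that it suffices to give the $l$-th largest of the $c$ smallest eigenvalues the weight $(\frac12+\varepsilon)\ln l+O(1/\varepsilon)$, for any $\varepsilon\in(0,1]$. The weights do not depend on $c$, and they yield the entropy bound.
- We prove that, for every spectrum, any valid linear bound is at least the one with weights $\frac12(1+\ln l)$. Thus our weights are optimal to leading order.
- We round any matrix with orthonormal columns to a nonnegative one while preserving its squared row norms in expectation. Hence the $l_{2,1}$-norm does not increase in expectation.

The multiplicative guarantee concerns the clustering term. For the full model we obtain an additional additive term, and Remark 4 shows that some such term is necessary.

Several ingredients come from earlier work. The use of normalized rows and their isotropy follows Lee, Oveis Gharan and Trevisan (2014), who also use hypercubes to force a logarithmic loss. Gaussian threshold rounding goes back to Karger, Motwani and Sudan (1998), and Gaussian rounding of eigenvectors appears in Louis et al. (2012). For determinantal sampling, see Hough et al. (2006).

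Section 2 collects preliminaries, and Section 3 states the model and the main results. Sections 4 and 5 describe and analyze the rounding method. Section 6 gives the lower bounds, and Section 7 concludes.

## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $\chi(x)=\min\{1,x_+\}$. The Euclidean norm is $|\cdot|$, and $\|Y\|_{2,1}$ is the sum of the norms of the rows of $Y$. The letter $C$ denotes absolute constants that may change from line to line. For nonzero vectors $x,x'$,
$$|x-x'|^2=(|x|-|x'|)^2+|x||x'|\,\Big|\frac{x}{|x|}-\frac{x'}{|x'|}\Big|^2. \tag{1}$$
Let $P_m$ be the orthogonal projection of $\mathbb R^c$ onto the coordinates $m,\dots,c$. Put $v_m(u)=P_mu/|P_mu|$ when $P_mu\neq0$.

Suppose that $Y\in\mathbb R^{n\times c}$ satisfies $Y^\top Y=I_c$ and has nonzero rows $y_i$. Put $r_i=|y_i|$ and $u_i=y_i/r_i$. Then
$$\sum_k r_k^2\langle u_k,x\rangle^2=|x|^2\qquad(x\in\mathbb R^c). \tag{2}$$
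For $I=(i_1,\dots,i_c)\in[n]^c$, define $\psi(I)=\det[y_{i_1},\dots,y_{i_c}]/\sqrt{c!}$. By multilinearity and $\sum_ky_ky_k^\top=I_c$,
$$c\!\sum_{J\in[n]^{c-1}}\!\psi(i,J)\psi(j,J)=\langle y_i,y_j\rangle,\qquad c(c-1)\!\sum_{J\in[n]^{c-2}}\!\psi(i,k,J)^2=r_i^2r_k^2\big(1-\langle u_i,u_k\rangle^2\big). \tag{3}$$
In particular, $\psi^2$ is a probability distribution on $[n]^c$.

For fixed $i,j$ and $J\in[n]^{c-1}$, put $p_J=c\,|\psi(i,J)\psi(j,J)|$. For unit vectors we have $1-\langle u,u'\rangle^2\le\min\{1,|u-u'|^2\}$. Hence (3) and the Cauchy-Schwarz inequality give, for every $F\ge0$,
$$\langle y_i,y_j\rangle\le\sum_Jp_J\le r_ir_j,\qquad \sum_Jp_J\sum_{k\in J}F(k)\le r_ir_j\sum_kr_k^2\min\{1,|u_i-u_k||u_j-u_k|\}F(k). \tag{4}$$

Let $\mathcal N$ be the standard Gaussian measure on $\mathbb R^c$, and let $\varphi$ be the standard normal density on $\mathbb R$. If a Lipschitz function $b$ has coefficients $\hat b_k$ in the orthonormal Hermite basis, then for unit vectors $v,v'$,
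$$\int b(\langle g,v\rangle)\,b(\langle g,v'\rangle)\,d\mathcal N(g)=\sum_k\hat b_k^2\langle v,v'\rangle^k,\qquad \int b'(x)^2\varphi(x)\,dx=\sum_kk\,\hat b_k^2. \tag{5}$$

Finally, we recall the logarithmic Sobolev inequality of Gross (1975). Let $x$ be uniform on $\{\pm1\}^m$, and let $x^{(l)}$ be $x$ with coordinate $l$ flipped. If $\mathbb Ef^2=1$, then
$$\mathbb E[f^2\ln f^2]\le\frac12\sum_{l=1}^m\mathbb E\big(f(x)-f(x^{(l)})\big)^2. \tag{6}$$

## 3. The Feature Selection Model and Main Results

Let $X\in\mathbb R^{d\times n}$ be the data matrix. Let $S$ be the affinity matrix of its $K$-nearest-neighbor graph with Gaussian weights, $D$ the degree matrix, and $L=I-D^{-1/2}SD^{-1/2}$. For $2\le c\le n$ and $\alpha,\beta,\gamma>0$, the model of Li, Sun and Zhang is
$$\min_{W,Y}\ \operatorname{Tr}(Y^\top LY)+\alpha\|Y-X^\top W\|_{2,1}+\beta\|W\|_{2,1}+\gamma\|W\|_F^2\quad\text{s.t.}\quad Y^\top Y=I_c,\ Y\ge0. \tag{7}$$
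The smallest possible value of its clustering term is
$$E_+=\min\{\operatorname{Tr}(Y^\top LY):\ Y^\top Y=I_c,\ Y\ge0\}.$$
List the $c$ smallest eigenvalues of $L$ in **decreasing** order as $\mu_1\ge\dots\ge\mu_c=0$. Without the sign constraint, the minimum of the trace is $\Lambda=\sum_l\mu_l$. When $\Lambda>0$, define
$$H=\sum_{l:\,\mu_l>0}\frac{\mu_l}{\Lambda}\ln\frac{\Lambda}{\mu_l}.$$

**Theorem 1.** *There is an absolute constant $C_0\ge1$ with the following property. Let $S$ be any symmetric nonnegative matrix with positive degrees, and let $\varepsilon\in(0,1]$. Then*
$$E_+\le\sum_{l=1}^cw_l\mu_l,\qquad\text{where}\quad w_l=\Big(\frac12+\varepsilon\Big)\ln l+\frac{C_0}{\varepsilon}. \tag{8}$$
*If $\Lambda>0$, then*
$$E_+\le\Big(\frac H2+(C_0+1)\sqrt{H+1}\Big)\Lambda. \tag{9}$$
*Moreover, the optimal value of (7) is at most $\sum_lw_l\mu_l+\alpha\sqrt{nc}$.*

For example, if $\mu_l\le\mu_1/l^2$ for all $l$, then (8) gives $E_+\le C\Lambda$, however large $c$ is.

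**Theorem 2.** *For all $1\le m<c$, there is a data set whose $m$-nearest-neighbor graph satisfies*
$$H=\ln m,\qquad E_+\ge\frac{(m+1)\ln(m+1)}{2m}\,\Lambda>\frac H2\,\Lambda .$$
*Furthermore, suppose that real numbers $w'_1,\dots,w'_c$ satisfy $E_+\le\sum_lw'_l\mu_l$ for all data sets and all $K$. Then*
$$\sum_lw_l'\mu_l\ge\frac12\sum_l(1+\ln l)\,\mu_l\qquad\text{for every sequence }\mu_1\ge\dots\ge\mu_c=0 .$$

The other terms of (7) are nonnegative. So the lower bound on $E_+$ applies to every feasible point of (7), for all $\alpha,\beta,\gamma$. Taking $m=c-1$ and using $H\le\ln c$, we obtain the following.

**Corollary 3.** *The supremum of $E_+/\Lambda$ over all data sets and all $K$ with $\Lambda>0$ lies between $\frac12\ln c$ and $\frac12\ln c+C\sqrt{\ln c}$.*

**Remark 4.** No purely multiplicative bound that is independent of $\alpha$ holds for the full objective. Suppose that $X\mathbf 1=0$ and $\operatorname{rank}X\ge c$. Every feasible point of (7) has $\|Y-X^\top W\|_{2,1}\ge|Y^\top\mathbf 1|\ge\sqrt c$. Without the sign constraint, we can choose $W$ so that $Y=X^\top W$ is orthonormal. Hence the ratio of the two optimal values tends to infinity with $\alpha$.

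## 4. Algorithm Description of the Rounding Method

The input is a matrix $Y$ with $Y^\top Y=I_c$ and a parameter $\eta\in(0,\frac14]$. Zero rows of $Y$ remain zero in the output, so we delete them.

The method samples $c$ rows and then draws noisy observations of them. Column $s$ of the output is the square root of the conditional distribution of the $s$-th sampled row, given the observations and the other sampled rows. The observations are designed so that these $c$ distributions have disjoint supports.

### 4.1 The Observations

We specify each distribution by the square root of its density. Let $f(x)=\sqrt2\sin(\pi x)$ on $(0,1)$ and $f=0$ elsewhere. For $A\ge0$, put
$$b_A(x)=f(x-A)/\sqrt{\varphi(x)}.$$
For a unit vector $v$, the measure $b_A(\langle g,v\rangle)^2\,d\mathcal N(g)$ is a probability measure. Under it, $g=Tv+g_\perp$, where $T\in(A,A+1)$ and $g_\perp$ is an independent standard Gaussian vector in $v^\perp$.

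**(a) Levels.** Let $G(x)=1-(1-x/\eta)_+^3$ for $x\ge0$. For $u\in\mathbb R^c$ with coordinates $[u]_l$, put
$$s_m(u)=\sum_{l\le m}[u]_l^2,\qquad a_m(u)=\sqrt{G(s_m(u))-G(s_{m-1}(u))}\qquad(m\in[c]).$$
For a unit vector $u$ we have $\sum_ma_m(u)^2=1$. Since $G$ is constant on $[\eta,\infty)$ and $G'\le3/\eta$, we also have, using (2),
$$a_m(u)>0\ \Longrightarrow\ |P_mu|^2>1-\eta,\qquad\qquad\sum_kr_k^2\,a_m(u_k)^2\le\frac3\eta. \tag{10}$$

**(b) Caps.** Put $A_m=\sqrt{2\ln(m/\eta)}+3$ and $B_m=A_m+2$. For a unit vector $u$, define
$$R(u;m,g)=a_m(u)\,b_{A_m+1}(\langle g,v_m(u)\rangle),$$
which is understood to be $0$ when $a_m(u)=0$. Then $R(u;\cdot)^2$ is a probability density with respect to counting measure times $\mathcal N$. We also define the angle
$$\Theta_m(g,u)=\frac\pi2\,\chi(4|P_mu|-2)\,\chi(\langle g,v_m(u)\rangle-A_m),$$
which is understood to be $0$ when $|P_mu|\le\frac12$. By (10),
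$$R(u;m,g)>0\ \Longrightarrow\ \Theta_m(g,u)=\pi/2. \tag{11}$$

**(c) Separators.** For $x\in\mathbb R^c\setminus\{0\}$, define a unit vector of $L^2(\mathcal N\otimes d\tau)$ by
$$e_x(g,\tau)=b_3(\langle g,x/|x|\rangle)\,\sqrt3\,f\big(3(\tau+\ln|x|)\big).$$
Since $4\exp(1/3)<6$,
$$e_x(g,\tau)>0\ \Longrightarrow\ 3<\exp(\tau)\langle g,x\rangle<6. \tag{12}$$
Add to $\mathbb R^c\times\mathbb R$ a point $*$ of mass one. For $\Theta\in[0,\pi/2]$, let $q(\Theta,x;\cdot)$ equal $\cos\Theta$ at $*$ and $\sin\Theta\cdot e_x$ elsewhere. Its square is again a probability density.

> **Algorithm 1. Rounding to a nonnegative orthogonal matrix**
>
> **Input.** $Y$ and $\eta$. **Output.** $Z\in\mathbb R^{n\times c}$.
>
> **Step 1.** Draw $I=(i_1,\dots,i_c)$ with probability $\psi(I)^2$.
>
> **Step 2.** Independently for each $s\in[c]$, draw $(m_s,g_s)$ with density $R(u_{i_s};\cdot)^2$.
>
> **Step 3.** Independently for each ordered pair $s\ne t$ with $m_s\ge m_t$, draw $\xi_{st}$ with density $q(\Theta_{m_s}(g_s,u_{i_t}),\,u_{i_s}-u_{i_t};\,\cdot)^2$.
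>
> **Step 4.** Let $\omega$ collect the variables drawn in Steps 2 and 3. Let $I^{s\leftarrow i}$ be $I$ with $i_s$ replaced by $i$. With $\Psi$ as in (13), set
> $$Z_{is}=\Psi(I^{s\leftarrow i},\omega)\Big/\Big(\sum_j\Psi(I^{s\leftarrow j},\omega)^2\Big)^{1/2}.$$

Here
$$\Psi(I,\omega)=|\psi(I)|\prod_sR(u_{i_s};m_s,g_s)\prod_{s\ne t,\ m_s\ge m_t}q\big(\Theta_{m_s}(g_s,u_{i_t}),\,u_{i_s}-u_{i_t};\,\xi_{st}\big), \tag{13}$$
and $\Psi=0$ when $\psi(I)=0$. If $\psi(I)\neq0$, all the differences $u_{i_s}-u_{i_t}$ are nonzero. Thus $\Psi^2$ is the joint density of $(I,\omega)$, and the reference measure $d\omega$ does not depend on $I$.

**Remark 5.** Assume exact real arithmetic, elementary functions and sampling from one-dimensional distributions. Step 1 can be performed by the sequential method of Hough et al. (2006). In Step 4, one matrix inversion and one matrix product give all the determinant ratios, and only $O(c)$ other factors depend on the replaced index. The total cost is $O(nc^3)$ operations.

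### 4.2 Feasibility of the Output

**Theorem 6.** *Almost surely, $Z\ge0$ and $Z^\top Z=I_c$.*

*Proof.* Almost surely $\Psi(I,\omega)>0$, so the columns of $Z$ are well-defined nonnegative unit vectors. Suppose that $Z_{is}>0$ and $Z_{it}>0$ with $s\ne t$, say with $m_s\ge m_t$. Then $\Psi(\cdot,\omega)$ is positive at each of $I$, $I^{s\leftarrow i}$ and $I^{t\leftarrow i}$.

Positivity at $I^{s\leftarrow i}$ and (11) give $\Theta_{m_s}(g_s,u_i)=\pi/2$. This is the angle in the $(s,t)$ factor of $\Psi(I^{t\leftarrow i},\omega)$, so $\xi_{st}\ne*$. Write $\xi_{st}=(g,\tau)$ and $\ell(x)=\exp(\tau)\langle g,x\rangle$. Applying (12) to the $(s,t)$ factor of all three tuples, we find that
$$\ell(u_{i_s}-u_{i_t}),\qquad\ell(u_i-u_{i_t}),\qquad\ell(u_{i_s}-u_i)$$
all lie in $(3,6)$. This is impossible, because the first number is the sum of the other two. ∎

## 5. Analysis of the Rounding Method

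Let $z_i$ denote the rows of $Z$. The following theorem is the core of the paper.

**Theorem 7.** *There are absolute constants $C_0\ge1$ and $C_1\ge4$ with the following property. Let $Y^\top Y=I_c$ and $\varepsilon\in(0,1]$, and run Algorithm 1 with $\eta=\varepsilon/C_1$. Then, for all $i,j$ and all $\rho,\rho'>0$,*
$$\mathbb E|z_i|^2=|y_i|^2,\qquad\mathbb E|\rho z_i-\rho'z_j|^2\le\sum_{l=1}^cw_l\,(\rho Y_{il}-\rho'Y_{jl})^2,$$
*where $w_l$ is given by (8).*

Its proof rests on two lemmas. The first shows that the observations change slowly with the observed row.

**Lemma 8.** *Let $u,u',v,v'$ be unit vectors, let $x,x'\ne0$, and let $A\ge0$. Then*

1. $1-\sum_ma_m(u)a_m(u')\le\frac{15}{\eta}|u-u'|^2$;
2. $1-\int b_A(\langle g,v\rangle)b_A(\langle g,v'\rangle)\,d\mathcal N\le\frac12\big(\frac{(A+1)^2}4+\pi^2\big)|v-v'|^2$;
3. $1-\langle e_x,e_{x'}\rangle\le45\,\frac{|x-x'|^2}{|x||x'|}$.

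*Proof.* 1. Move along the segment from $u$ to $u'$ with velocity $\dot u=u'-u$. Each $a_m^2$ is piecewise polynomial, so $a_m$ is continuous, and it is differentiable outside a finite set. Where $a_m>0$,
$$2a_m\dot a_m=2G'(s_m)[u]_m[\dot u]_m+\big(G'(s_m)-G'(s_{m-1})\big)\dot s_{m-1}.$$
At such points $s_{m-1}<\eta$, so $\dot s_{m-1}^2\le4\eta|\dot u|^2$. Concavity of $G$ gives $a_m^2\ge G'(s_m)[u]_m^2$. The Cauchy-Schwarz inequality gives
$$\big(G'(s_m)-G'(s_{m-1})\big)^2\le a_m^2\int_{s_{m-1}}^{\min\{s_m,\eta\}}\frac{(G'')^2}{G'},$$
and $(G'')^2/G'=12/\eta^3$ on $[0,\eta)$. Where $a_m=0$ and is differentiable, $\dot a_m=0$. Therefore
$$\sum_m\dot a_m^2\le\frac6\eta|\dot u|^2+2\eta|\dot u|^2\cdot\frac{12}{\eta^2}=\frac{30}\eta|\dot u|^2 .$$
Integration gives $\sum_m(a_m(u)-a_m(u'))^2\le30|u-u'|^2/\eta$, which is the claim.

2. Integration by parts gives
$$\int(b_A')^2\varphi=\int\Big(f'(x-A)+\frac x2f(x-A)\Big)^2dx\le\pi^2-\frac12+\frac{(A+1)^2}4 .$$
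Now use (5) and the inequality $1-\kappa^k\le k(1-\kappa)$, with $\kappa=\langle v,v'\rangle=1-\frac12|v-v'|^2$.

3. The inner product is a product of two numbers in $[0,1]$. The first is controlled by part 2 with $A=3$. For the second, the derivative of $\tau\mapsto\sqrt3f(3\tau)$ has squared $L^2$ norm $9\pi^2$. Hence
$$1-\langle e_x,e_{x'}\rangle\le\frac{9\pi^2}2\bigg(\Big|\frac x{|x|}-\frac{x'}{|x'|}\Big|^2+\ln^2\frac{|x|}{|x'|}\bigg).$$
The claim follows from (1) and $\ln^2(a/b)\le(a-b)^2/(ab)$. ∎

The second lemma shows that a sampled row is involved in only a bounded number of separators on average. For unit vectors $u,u'$ and $k\in[n]$, we define three quantities.

- $F_1(u,k)$ is the probability that $m'\le m$ and $\Theta_m(g,u_k)>0$. Here $(m,g)$ has density $R(u;\cdot)^2$, and $m'$ is independent with probabilities $a_{m'}(u_k)^2$.
- $F_2(u,k)$ is the probability that $\Theta_m(g,u)>0$, where $(m,g)$ has density $R(u_k;\cdot)^2$.
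- $F_3(u,u',k)=\mathbb E(\Theta_m(g,u)-\Theta_m(g,u'))^2$, where $(m,g)$ has density $R(u_k;\cdot)^2$.

Let $\Gamma$ be the maximum of $B_m|v_m(u)-v_m(u')|^2$ over all $m$ with $|P_mu|,|P_mu'|>\frac12$. If there is no such $m$, put $\Gamma=0$.

**Lemma 9.** *For all unit vectors $u,u'$,*
$$\sum_kr_k^2\big(F_1(u,k)+F_2(u,k)\big)\le C,\qquad\sum_kr_k^2F_3(u,u',k)\le C\big(|u-u'|^2+\Gamma\big).$$

*Proof.* **Part I: a tail bound.** Fix $m$ and unit vectors $v,w$. Write $A=A_m$, $B=B_m$, $\kappa=\langle v,w\rangle$, and
$$h=(A-B\kappa_+)_+,\qquad Q_m(\kappa)=(1+h)^2\exp(-h^2/2).$$
Let $g=Tw+g_\perp$ have density $b_{A+1}(\langle g,w\rangle)^2$, and let $\mathcal E$ be the event $\langle g,v\rangle>A$. Since $0<T<B$, we have $\mathbf 1_{\mathcal E}\le\exp(h\langle g_\perp,v\rangle-h^2)$; this is trivial when $h=0$. Gaussian integration then gives, for any vector $\Delta$,
$$\Pr(\mathcal E)\le\exp(-h^2/2),\qquad\mathbb E\big[\langle g_\perp,\Delta\rangle^2\mathbf 1_{\mathcal E}\big]\le(1+h^2)\exp(-h^2/2)\,|\Delta|^2. \tag{14}$$

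Put $\theta_m=m^{-1}\exp(-\sqrt{2\ln m})$, so that $m\theta_m\le1$ and $\sum_{m\ge1}\theta_m<\infty$. We claim that
$$Q_m(\kappa)\le C(\eta\theta_m+\kappa_+^5). \tag{15}$$
If $\kappa\le1/B$, then $h\ge\sqrt{2\ln(m/\eta)}+2$, and so $Q_m(\kappa)\le2\exp(h-h^2/2)\le2\eta\theta_m$.

If $\kappa>1/B$, we use $x(1+(A-x)_+)\ge A$ for $x\ge1$. This holds by concavity on $[1,A]$ and trivially beyond $A$. Taking $x=B\kappa$ gives $\kappa(1+h)\ge A/B\ge\frac12$. Hence $Q_m(\kappa)\le C(1+h)^{-5}\le C\kappa^5$, and (15) follows.

**Part II: a maximal inequality.** Put $M_k=\max_m|\langle P_mu,u_k\rangle|\le1$, and fix $x\in(0,1]$. Cover $[0,1]$ by at most $5/x^2$ intervals of length $x^2/4$. If $|P_mu|^2$ and $|P_{m'}u|^2$ lie in the same interval, then $|P_mu-P_{m'}u|\le x/2$, because the projections are nested.

Choose one index from each interval that contains such a value. If $M_k>x$, then $|\langle P_mu,u_k\rangle|>x/2$ for one of the chosen indices $m$. By (2) and Chebyshev's inequality, $\sum_{k:M_k>x}r_k^2\le20/x^4$. Integrating against $5x^4\,dx$ on $(0,1]$ yields
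$$\sum_kr_k^2M_k^5\le100. \tag{16}$$

**Part III: the bounds for $F_1$ and $F_2$.** Put $\bar Q_m(u,k)=Q_m(\langle v_m(u),v_m(u_k)\rangle)$ if $|P_mu|,|P_mu_k|>\frac12$, and $\bar Q_m(u,k)=0$ otherwise. In the first case the inner product is at most $4M_k$. So (15) gives $\bar Q_m(u,k)\le C(\eta\theta_m+M_k^5)$ in both cases. By (10) and (16),
$$\sum_kr_k^2\sum_ma_m(u_k)^2\,\bar Q_m(u,k)\le C\Big(3\sum_m\theta_m+100\Big)\le C. \tag{17}$$
By (14), the left-hand side of (17) bounds $\sum_kr_k^2F_2(u,k)$. Similarly,
$$\sum_kr_k^2F_1(u,k)\le\sum_ma_m(u)^2\sum_kr_k^2\sum_{m'\le m}a_{m'}(u_k)^2\,\bar Q_m(u,k)\le C\sum_ma_m(u)^2(3m\theta_m+100)\le C .$$

**Part IV: the bound for $F_3$.** Fix $k$, and condition on a level $m$ with $a_m(u_k)>0$. Put $w=v_m(u_k)$. Let $\zeta=\chi(\langle g,v_m(u)\rangle-A)$ if $|P_mu|>\frac12$, and let $\zeta=0$ otherwise. Define $\zeta'$ in the same way from $u'$. The factor $\chi(4|P_mu|-2)$ is $4$-Lipschitz and vanishes when $|P_mu|\le\frac12$. Hence
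$$|\Theta_m(g,u)-\Theta_m(g,u')|\le2\pi|u-u'|(\zeta+\zeta')+\frac\pi2|\zeta-\zeta'|\,\mathbf 1\{|P_mu|,|P_mu'|>\tfrac12\}.$$
By (14), the first term has mean square at most $C|u-u'|^2(\bar Q_m(u,k)+\bar Q_m(u',k))$.

For the second term, assume that the indicator is one. Put $v=v_m(u)$ and $\Delta=v-v_m(u')$, and use the notation of Part I. Since $h+2\ge B(1-\kappa_+)$, we have $|w-v|^2=2(1-\kappa)\le8(1+h)/B$. Also $\langle w,\Delta\rangle=\langle w-v,\Delta\rangle+|\Delta|^2/2$. Therefore
$$\min\{1,B^2\langle w,\Delta\rangle^2\}\le2B^2|w-v|^2|\Delta|^2+\min\{1,B^2|\Delta|^4\}\le17(1+h)B|\Delta|^2 .$$
Moreover,
$$(\zeta-\zeta')^2\le\min\{1,\langle g,\Delta\rangle^2\}\le2\min\{1,B^2\langle w,\Delta\rangle^2\}+2\langle g_\perp,\Delta\rangle^2 .$$
By (14), it follows that
$$\mathbb E[(\zeta-\zeta')^2\mathbf 1_{\mathcal E}]\le36B|\Delta|^2\,\bar Q_m(u,k)\le36\,\Gamma\,\bar Q_m(u,k).$$
The same estimate holds with $u$ and $u'$ exchanged, and $\zeta=\zeta'=0$ outside the two corresponding events. Averaging over $m$, we obtain
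$$F_3(u,u',k)\le C\big(|u-u'|^2+\Gamma\big)\sum_ma_m(u_k)^2\big(\bar Q_m(u,k)+\bar Q_m(u',k)\big).$$
Now apply (17) to $u$ and to $u'$. ∎

*Proof of Theorem 7.* In the expectation of $Z_{is}Z_{js}$, summation over $i_s$ cancels the denominator in Step 4. The construction is symmetric in the labels $s$, so
$$\mathbb E\langle z_i,z_j\rangle=c\sum_{J\in[n]^{c-1}}\int\Psi((i,J),\omega)\,\Psi((j,J),\omega)\,d\omega. \tag{18}$$
For $i=j$, this equals $r_i^2$ by (3), which proves the first assertion. Since $w_l\ge1$, it also proves the second assertion when $y_i$ or $y_j$ is zero.

Now let $u=u_i$, $u'=u_j$, $\delta=\rho y_i-\rho'y_j$ and $N=\rho\rho'r_ir_j$. By (1),
$$N|u-u'|^2\le|\delta|^2,\qquad N|P_mu||P_mu'|\,|v_m(u)-v_m(u')|^2\le|P_m\delta|^2. \tag{19}$$
Write the right-hand side of (18) as $\sum_Jp_J(1-D_J)$, where only tuples with $p_J>0$ are kept. By (4),
$$\mathbb E|\rho z_i-\rho'z_j|^2\le|\delta|^2+2\rho\rho'\sum_Jp_JD_J. \tag{20}$$

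To bound $D_J$, we first integrate out the variables $\xi_{st}$. A pair that does not contain the label $1$ contributes the factor $1$. A pair $(1,t)$ or $(t,1)$ with $i_t=k$ contributes a factor
$$\cos\Theta\cos\Theta'+\sin\Theta\sin\Theta'\,\langle e_x,e_{x'}\rangle\in[0,1].$$
Here $(x,x')=\pm(u-u_k,\,u'-u_k)$, and $\Theta,\Theta'$ are the angles of this pair for the tuples $(i,J)$ and $(j,J)$. By part 3 of Lemma 8, one minus this factor is at most
$$\frac12(\Theta-\Theta')^2+\frac{45|u-u'|^2}{|u-u_k||u'-u_k|}\,\mathbf 1\{\Theta>0\}.$$

The remaining integration is against $R(u;m_1,g_1)R(u';m_1,g_1)\prod_{t\ge2}R(u_{i_t};m_t,g_t)^2$. Its total mass is $1-D_0$, where $D_0=1-\langle R(u;\cdot),R(u';\cdot)\rangle\ge0$. We treat the two kinds of pairs as follows.

- For a pair $(1,t)$ we have $\Theta=\Theta'$, and we use $R(u;\cdot)R(u';\cdot)\le\frac12(R(u;\cdot)^2+R(u';\cdot)^2)$.
- For a pair $(t,1)$ we drop the restriction $m_t\ge m_1$ and integrate out $(m_1,g_1)$.

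Since $1-\prod_ax_a\le\sum_a(1-x_a)$ for numbers in $[0,1]$, we get
$$D_J\le D_0+\sum_{k\in J}\bigg[\frac12F_3(u,u',k)+\frac{45|u-u'|^2}{|u-u_k||u'-u_k|}\big(F_1(u,k)+F_1(u',k)+F_2(u,k)\big)\bigg].$$
Indices $k$ with $u_k\in\{u,u'\}$ do not occur when $p_J>0$. For the other indices, the denominators are cancelled by the factor $|u-u_k||u'-u_k|$ in (4). Hence (4) and Lemma 9 give
$$2\rho\rho'\sum_Jp_JD_J\le2ND_0+CN\big(|u-u'|^2+\Gamma\big). \tag{21}$$

Because $B_m$ increases with $m$, (19) yields
$$N\Gamma\le4\max_mB_m|P_m\delta|^2\le4\sum_lB_l[\delta]_l^2 .$$
Next, we combine parts 1 and 2 of Lemma 8 with (10) and (19). Since $\sum_ma_m(u)a_m(u')\le1$,
$$2ND_0\le\frac{30}\eta|\delta|^2+\sum_ma_m(u)a_m(u')\Big(\frac{B_m^2}4+\pi^2\Big)\frac{|P_m\delta|^2}{1-\eta}\le\sum_l\Big(\frac{30}\eta+\frac{B_l^2/4+\pi^2}{1-\eta}\Big)[\delta]_l^2 .$$
Substituting into (20) and (21), we obtain
$$\mathbb E|\rho z_i-\rho'z_j|^2\le\sum_l\Big(\frac{B_l^2}{4(1-\eta)}+CB_l+\frac C\eta\Big)[\delta]_l^2 .$$
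Recall that $B_l=\sqrt{2\ln(l/\eta)}+5$. Thus $B_l^2/4\le\frac12\ln(l/\eta)+\frac52B_l$ and $B_l\le C(\eta\ln l+1/\eta)$. The $l$-th coefficient is therefore at most $(\frac12+C_1\eta)\ln l+C_1/\eta$ for an absolute constant $C_1\ge4$. We finish by taking $\eta=\varepsilon/C_1$ and $C_0=C_1^2$. ∎

*Proof of Theorem 1.* For every matrix $Z$,
$$\operatorname{Tr}(Z^\top LZ)=\sum_{i<j}S_{ij}\,\big|D_{ii}^{-1/2}z_i-D_{jj}^{-1/2}z_j\big|^2 .$$
So Theorem 7 and Jensen's inequality give, for every input $Y$,
$$\mathbb E\operatorname{Tr}(Z^\top LZ)\le\sum_lw_l\,(Y^\top LY)_{ll},\qquad\mathbb E\|Z\|_{2,1}\le\|Y\|_{2,1}\le\sqrt{nc}.$$
Choose the columns of $Y$ to be orthonormal eigenvectors for $\mu_1,\dots,\mu_c$, in this order. Since $Z$ is feasible by Theorem 6, we obtain (8). Evaluating (7) at $Z$ and $W=0$ gives the bound for the full model.

Finally, $l\mu_l\le\Lambda$, so $\sum_l\mu_l\ln l\le H\Lambda$. Taking $\varepsilon=(H+1)^{-1/2}$ in (8) gives (9). ∎

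## 6. Lower Bound Examples

### 6.1 Sharpness of the Weights

*Proof of Theorem 2.* Take the disjoint union of the $m$-dimensional hypercube and $c-m-1$ complete graphs on $m+1$ vertices. This graph is $m$-regular. Introduce one feature for each edge, and let the sample $x_i$ be the indicator vector of the edges at vertex $i$. For $i\ne j$, the squared distance $|x_i-x_j|^2$ equals $2m-2$ if $i$ and $j$ are adjacent, and $2m$ otherwise. So the $m$-nearest-neighbor graph is the given graph, and all its Gaussian weights are equal.

The normalized Laplacian of the cube has the eigenvalue $2a/m$ with multiplicity $\binom ma$, for $0\le a\le m$. Each complete graph has the simple eigenvalue $0$, and its other eigenvalues equal $(m+1)/m\ge2/m$. Hence $\mu_1=\dots=\mu_m=2/m$ and $\mu_l=0$ for $l>m$. This gives $\Lambda=2$ and $H=\ln m$.

Consider a feasible matrix. Replace each column by its normalized restriction to a component on which its Rayleigh quotient is smallest. This preserves feasibility and does not increase the trace. Suppose that $j$ columns now lie in the cube, and that their supports occupy fractions $p_1,\dots,p_j$ of its vertices.

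By (6) and Jensen's inequality, the $a$-th of these columns has Rayleigh quotient at least $\frac1m\ln(1/p_a)$. Since $\sum_ap_a\le1$, these columns contribute at least $(j\ln j)/m$ in total. Any $b\ge1$ orthonormal columns in one complete graph contribute at least $(b-1)(m+1)/m$. With the convention $0\ln0=0$, we conclude that
$$mE_+\ge\min_{j\ge0}\big\{j\ln j+(m+1)(m+1-j)_+\big\}=(m+1)\ln(m+1).$$
The last equality holds because the derivative of $x\ln x$ is at most $1+\ln(m+1)\le m+1$ on $(0,m+1]$. This proves the first assertion.

Applying the assumed bound $E_+\le\sum_lw'_l\mu_l$ to these data sets gives, for every $m<c$,
$$\sum_{l\le m}w_l'\ge\frac12(m+1)\ln(m+1)\ge\frac12\sum_{l\le m}(1+\ln l).$$
Here we used $(l+1)\ln(l+1)-l\ln l\ge1+\ln l$. Given any sequence $\mu_1\ge\dots\ge\mu_c=0$, multiply this inequality by $\mu_m-\mu_{m+1}\ge0$ and sum over $m$. This proves the second assertion. ∎

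### 6.2 Local Minimizers

Local optimality alone gives no guarantee of this kind. Take $c=2$, $K=5$ and the ten samples $(\mathbf e_a,bt)\in\mathbb R^6$, where $\mathbf e_a$ is the $a$-th coordinate vector of $\mathbb R^5$, $b\in\{0,1\}$ and $t>0$. After rescaling $S$, the graph consists of two complete graphs with unit weights, joined by a perfect matching with weights $\theta$. Moreover, $\theta\to0$ as $t\to\infty$. Splitting the samples according to $b$ shows that the optimal value of (7) is at most $2\theta/(4+\theta)+\alpha\sqrt{20}$.

Let the columns of $Y^*$ be the normalized indicators of $\{a=1\}$ and $\{a\ne1\}$. Its trace term is $5/(4+\theta)$. Since $Y^*$ has no zero row, nearby feasible matrices have the same support. Both parts induce connected regular graphs, so by the Perron-Frobenius theorem $Y^*$ is a strict local minimizer of the trace.

Minimizing (7) over $W$ adds to the trace a continuous function of $Y$ with values in $[0,\alpha\sqrt{20}]$. For fixed $\theta$ and all sufficiently small $\alpha$, problem (7) therefore has a local minimizer near $Y^*$ with value at least $5/(4+\theta)$. The ratio of this value to the optimum is unbounded as $\theta$ and $\alpha$ tend to zero.

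## 7. Conclusion

We have shown that nonnegativity multiplies the clustering term of the feature selection model by at most half the entropy of its $c$ smallest normalized eigenvalues, up to lower-order terms. The bound is achieved in expectation by an exactly feasible rounding method, and no algorithm can improve the constant $1/2$. Our weights are optimal to leading order among linear bounds. We do not claim that the bound is attained for each individual spectrum, and the exact order of the remainder in (9) is left open.

## References

L. Gross. Logarithmic Sobolev inequalities. *American Journal of Mathematics*, 97(4):1061–1083, 1975.

J. B. Hough, M. Krishnapur, Y. Peres and B. Virág. Determinantal processes and independence. *Probability Surveys*, 3:206–229, 2006.

D. Karger, R. Motwani and M. Sudan. Approximate graph coloring by semidefinite programming. *Journal of the ACM*, 45(2):246–265, 1998.

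J. R. Lee, S. Oveis Gharan and L. Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. *Journal of the ACM*, 61(6), 2014. arXiv:1111.1055.

Yan Li, D. Sun and L. Zhang. Unsupervised feature selection via nonnegative orthogonal constrained regularized minimization. *Journal of Machine Learning Research*, 27(39):1–44, 2026. We follow the version arXiv:2403.16966.

Yunpeng Li. A sharp higher-order Cheeger inequality. arXiv:2609.35369, 2026.

Z. Li, Y. Yang, J. Liu, X. Zhou and H. Lu. Unsupervised feature selection using nonnegative spectral analysis. In *AAAI*, 2012.

A. Louis, P. Raghavendra, P. Tetali and S. Vempala. Many sparse cuts via higher eigenvalues. In *STOC*, 2012.

B. Osting, C. D. White and É. Oudet. Minimal Dirichlet energy partitions for graphs. *SIAM Journal on Scientific Computing*, 36(4), 2014. arXiv:1308.4915.
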